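# A DIMENSION-FREE STRUCTURE THEOREM FOR UNIFORM COLLECTIONS OF RECTANGULAR WEAK MODELS

Claude

*Autonomous unpublished manuscript*

Kleinberg's theory of stochastic discrimination assumes a uniform, enriched collection of weak models. We ask which problems possess one when the weak models are boxes or complements of boxes. Suppose that two classes partition a finite grid. We show that if such a collection is uniform on these classes and has enrichment degree $d$, then the indicator of each class is a signed sum of at most $(2/d)^{1.71}$ boxes, whatever the dimension and resolution of the grid. The proof uses only that points of the same class are covered equally often. For this weaker property there is a converse, and the exponent cannot be lowered to $1.02$. We also determine how accurately the property must hold: a relative error of $\exp(-150/\sqrt d)$ still forces a sum of $O(d^{-1.86})$ boxes, while for small $d$ an error of $\exp(-c/\sqrt d)$, with $c$ a small absolute constant, permits no dimension-free bound.

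*Key words and phrases.* Stochastic discrimination, uniformity, boosting, idempotent theorem.

**1. Introduction.** Stochastic discrimination builds an accurate classifier by averaging many inaccurate ones. Its analysis in [13] rests on three conditions. Each weak model must favor one class by some amount $d$ (enrichment). The weak models must cover points of the same class equally often (uniformity). Finally, they must be unable to tell training sets from test sets (indiscernibility). Later work has considered how to promote these conditions and how to weaken them (see [7] and [12]).

We will ask which problems satisfy them. If arbitrary sets may serve as weak models, all problems do. The experiments in [13], however, use axis-parallel boxes, and for boxes the question has content.

One might expect uniformity to be merely a tidy form of the margin condition of boosting [17]. In fact it is far more restrictive. A fixed margin is compatible with classes that no bounded number of boxes can describe. Uniformity forces the class to have a short exact formula, whose length depends on $d$ alone.

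Call a random box, or complement of a box, *even with gap $d$* if its probability of covering a point is constant on each class and the two constants differ by at least $d$. Every uniform collection of such sets with enrichment degree $d$ supplies one. Put
$$\alpha=\frac{\log 2}{\log(3/2)}=1.7095\ldots,\qquad \beta=1+\frac\alpha2=1.8547\ldots .$$
For two classes which partition a finite grid, we will prove the following.

1. An even model with gap $d$ forces each class to be a signed sum of at most $(2/d)^\alpha$ boxes. Conversely, a signed sum of $L$ boxes has an even model with gap $1/L$ (Theorem 1).
2. For all small $d$, some problems having an even model with gap $d$ are not solved by any weighted vote of $d^{-1.02}$ boxes (Theorem 2).
3. If coverage deviates from evenness by at most $\exp(-150/\sqrt d)$ times the gap, then $O(d^{-\beta})$ boxes still suffice (Theorem 3). Apart from the constant 150, this tolerance is best possible (Theorem 4).

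Three limitations should be noted. The classes must fill the grid, and we will see that this cannot be dropped. The converse and the two lower bounds concern evenness, with complements allowed, rather than the stricter notion of [13]. And we locate the best exponent only between $1.02$ and $1.71$.

We begin with examples and earlier work. We then treat exact uniformity and approximate uniformity in turn, and close with a geometric restatement.

**2. Two examples.** Let the feature space be $\{0,1\}^n$, so that boxes are subcubes. Write $|q|$ for the number of 1's in $q$, and $e_i$ for the $i$th unit vector.

First let $C_1=\{q:|q|\le1\}$, let $C_2$ be its complement, and suppose $n$ is even. Choose $n/2$ coordinates at random, and take the box on which they all vanish. This box covers the origin with probability 1, each $e_i$ with probability $1/2$, and each point of $C_2$ with probability less than $1/4$. So there is a margin independent of $n$. Evenness on $C_1$ fails only at the origin.

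Nevertheless, describing $C_1$ takes at least $\log_3(n/2)$ boxes. Indeed, given $L$ boxes with $2\cdot3^L<n$, there are three coordinates $i,j,k$ which each of the boxes treats alike. The points $e_i\in C_1$ and $e_i+e_j\in C_2$ then lie in exactly the same boxes. By Theorem 1, no other choice of boxes can achieve uniformity while keeping the enrichment bounded away from 0.

For the second example, let $n=3$ and let $C_1$ consist of the six nonconstant vectors. The six boxes $\{q_i=1,\ q_j=0\}$ form a uniform collection with enrichment degree $1/3$, and
$$\chi_{C_1}(q)=\tfrac12\sum_{i\ne j}q_i(1-q_j).$$
The coefficients are fractional, with total weight 3. Now form three functions of $q_1,q_2$: the restriction to $q_3=0$, the restriction to $q_3=1$, and the difference of these. Each is integer-valued, each inherits a formula of weight 2, and any two suffice to rebuild $\chi_{C_1}$. Thus removing a feature doubles the number of problems and multiplies their weight by $2/3$. This turns out to be the worst case of the recursion, and it accounts for the value of $\alpha$.

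To see why the classes must fill the space, let $C_1=\{|q|=3n/4\}$ and $C_2=\{|q|=n/4\}$, with $4\mid n$. The boxes $\{q_i=1\}$ are uniform, with enrichment degree $1/2$. Given $L$ boxes with $2\cdot 3^L\le n/4$, sort the coordinates into at most $3^L$ groups that the boxes treat alike. In each group set one coordinate to 0 and, if possible, another to 1. This assignment extends to a point of either class, and the $L$ boxes cannot distinguish the two extensions.

Let us place these results among earlier ones. Random sampling from an even model gives a perfect vote of $O(d^{-2}\log|F|)$ boxes on a grid $F$, and $d^{-2}$ is also the rate in the margin bound of [17]. What simple base classes, including rectangles, can express under a margin condition is studied in [1] and [9].

Theorem 1 belongs to the family of idempotent theorems begun by Cohen [8]; see [4] for a recent matrix version. Green and Sanders [11] proved that a Boolean function on $\{0,1\}^n$ of spectral norm $W$ is a signed sum of boundedly many subspaces. Sanders [16] obtained the bound $\exp(W^{3+o(1)})$, tolerating errors of $\exp(-CW)$. Since subcubes have spectral norm 1, these theorems apply to binary features, but their subspaces need not be boxes. Under our stronger hypothesis we get boxes, a polynomial bound and a larger tolerance.

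Chattopadhyay, Dahiya and Lovett [6] study the number and weight of subcubes needed to represent a Boolean function. For monotone functions they relate exact to constant-error representations, with quasi-polynomial bounds that depend on $n$. They also use our first example to show that dependence on $n$ is unavoidable at constant error.

Several of our tools are borrowed. The recursion is a many-valued form of the Shannon and Davio expansions of switching theory [10]. Induction on a decreasing norm appears in [11] and [18]. The replacement of inclusion–exclusion by a low-degree polynomial is due to Linial and Nisan [14]. Chebyshev-type arguments for approximate idempotents, in both directions, go back to Méla [15]. Theorem 2 uses the pigeonhole and rounding arguments of discrepancy theory ([2] and [3]).

**3. Mathematical considerations.** Throughout, $F=\prod_{i=1}^n\{1,\dots,k_i\}$, and $C_1,C_2$ are nonempty classes which partition $F$. A *box* is a product $B=B_1\times\dots\times B_n$ of nonempty intervals, called its *sides*. A *simple model* is a box or the complement of a box. We write $\|\cdot\|$ for the supremum norm.

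We recall the definitions of [13]. The *rating* of a set $M$ is the pair $(x_1,x_2)$ with $x_j=|M\cap C_j|/|C_j|$. A nonempty collection is *uniform* if, for each rating that occurs, every point of $C_j$ lies in exactly the fraction $x_j$ of the members having that rating. Its *enrichment degree* is the least value of $|x_1-x_2|$. In [13] uniformity is imposed on training sets, and by Lemma 2 there it passes to indiscernible test sets. Our hypothesis is what results when the test sets are the entire classes.

DEFINITION. A random simple model $M$ is *$\varepsilon$-even with gap $d$* if there are $x_1,x_2\in[0,1]$ with $|x_1-x_2|\ge d>0$ such that
$$|P(q\in M)-x_j|\le\varepsilon|x_1-x_2|\qquad(q\in C_j,\ j=1,2).$$
It is *even* if this holds with $\varepsilon=0$.

NOTATION. An *expansion* is a finite sum $g=\sum c_B\chi_B$ over boxes, with real coefficients and with repetitions allowed. Its *weight* is $\sum|c_B|$, and the weight of a set of its terms is defined likewise. For integer-valued $f$, the *length* $\ell(f)$ is the least number of terms in a formula $f=\sum\pm\chi_B$.

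LEMMA 1. (a) *A uniform collection of simple models with enrichment degree at least $d>0$ yields an even model with gap $d$.*

(b) *If there is an $\varepsilon$-even model with gap $d$, then some expansion of weight at most $2/d$ lies within $\varepsilon$ of $\chi_{C_1}$.*

(c) *If an expansion $g$ of weight at most $W$ lies within $\varepsilon$ of $\chi_{C_1}$ and equals 1 on $C_1$, then there is an $\varepsilon$-even model with gap $1/W$.*

PROOF. For (a), fix a rating that occurs, and choose uniformly among the members having it.

For (b), note that $P(q\in M)$ is an expansion of weight at most 1 plus a constant $c\in[0,1]$ contributed by the complements. Subtract $x_2$ and divide by $x_1-x_2$. Since $F$ is a box and $|c-x_2|\le1$, the weight is at most $2/d$.

For (c), add cancelling multiples of $\chi_F$ to make the weight exactly $W$. Choose a term with probability $|c_B|/W$. Take its box if $c_B>0$, and the complement otherwise. Then $P(q\in M)=(\nu+g(q))/W$, where $\nu$ is the weight of the negative terms. Take $x_1=(\nu+1)/W$ and $x_2=\nu/W$. □

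Everything now reduces to comparing weight with length. The following inequality will govern the recursion.

LEMMA 2. *If $W\ge w_0\ge w_1\ge\dots\ge w_k\ge0$ and $\sum w_i\le2W$, then $\sum_{i\ge1}w_i^\alpha\le W^\alpha$.*

PROOF. Take $W=1$ and put $x=w_1$. If $x\le2/3$, the sum is at most $x^{\alpha-1}(2-x)$. This function increases on $[0,2/3]$, and its value at $2/3$ is $2(2/3)^\alpha=1$. If $x\ge2/3$, then $\sum_{i\ge2}w_i\le2-2x$, so the sum is at most $x^\alpha+(2-2x)^\alpha$. This function is convex and equals 1 at both $2/3$ and 1. □

Write $R_{i,t}$ for restriction to $q_i=t$. Both $R_{i,t}$ and $R_{i,t}-R_{i,t'}$ send the indicator of a box to zero or to plus or minus such an indicator. They therefore increase neither weight nor length. Nor does multiplying a function of the other coordinates by $\chi_I(q_i)$, for an interval $I$.

Now write points as $(y,t)$, where $t\in\{1,\dots,k\}$ is the last coordinate, and extend functions by zero at $t=0$ and $t=k+1$. For $0\le v\le k$ put
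$$\partial_vf(y)=f(y,v+1)-f(y,v).$$
A box with last side $(u,v]$ survives $\partial_u$ and $\partial_v$ and no other difference. Hence, if $g$ has weight at most $W$, the weights $w_v$ of the expansions $\partial_vg$ satisfy $w_v\le W$ and $\sum w_v\le2W$.

Since $\sum_v\partial_vf=0$, we have for any $u$
$$f(y,t)=\sum_{v\ne u}\partial_vf(y)\,\bigl(1_{\{v<t\}}-1_{\{u<t\}}\bigr).$$
Each factor in parentheses is plus or minus the indicator of an interval. So for integer-valued $f$,
$$\ell(f)\le\sum_{v\ne u}\ell(\partial_vf).\tag{1}$$

We allow a small error in the next lemma because Section 4 will need it.

LEMMA 3. *Let $0\le\delta\le1/2$. If $f$ is integer-valued, $g$ has weight at most $W$, and $\|f-g\|\le\delta\,2^{-4W}$, then $\ell(f)\le\bigl(W/(1-\delta)\bigr)^\alpha$.*

PROOF. We may assume $f\ne0$. Then $W\ge1-\delta\ge1/2$, so $\|f-g\|\le1/8$. We use induction on $n$. If $n=0$, then $f$ is a nonzero integer and $(1-\delta)|f|\le|f|-\delta\le W$, which suffices.

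For $n\ge1$ let $V=\{v:\partial_vf\ne0\}$, a set with at least two members. If $V=\{u,v\}$ with $u<v$, then $f=\chi_{(u,v]}(t)\,R_{n,v}f$, and we apply the induction hypothesis to $R_{n,v}f$.

Suppose $|V|\ge3$. For $v\in V$, the expansion $\partial_vg$ is within $1/4$ of a nonzero integer-valued function, so $w_v\ge1/2$. Choose $u\in V$ with $w_u$ largest. Since $V$ has a third member, every other $v\in V$ satisfies
$$2w_v\le w_u+w_v\le2W-\tfrac12 .$$
Thus $w_v\le W-1/4$, and
$$\|\partial_vf-\partial_vg\|\le2\delta\,2^{-4W}\le\delta\,2^{-4w_v}.$$
By induction, $\ell(\partial_vf)\le(w_v/(1-\delta))^\alpha$. Now use (1) and Lemma 2. □

Combining Lemma 1 with the case $\delta=0$, we have our first result.

THEOREM 1. *Let $C_1,C_2$ partition $F$. If there is an even model with gap $d$, and in particular if there is a uniform collection of simple models with enrichment degree $d>0$, then*
$$\ell(\chi_{C_j})\le(2/d)^\alpha\qquad(j=1,2).$$
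*Conversely, there is always an even model with gap $1/\ell(\chi_{C_1})$.*

The argument extends in two directions. If the weak models are arbitrary sets of length at most $s$, such as decision trees with $s$ leaves, the bound becomes $((s+1)/d)^\alpha$. If $m$ classes partition $F$, and each pair has a random simple model which is even with gap $d$ on that pair, then $\chi_{C_i}$ is a product of $m-1$ expansions of weight at most $2/d$. Its length is therefore at most $(2/d)^{\alpha(m-1)}$.

There is also a consequence for overtraining.

COROLLARY. *Let $\mathcal P$ be the set of two-class partitions of $F$ having an even model with gap $d$, and let $b$ be the number of boxes in $F$. Draw $m$ independent points from any distribution on $F$, and label them by a member of $\mathcal P$. With probability at least $1-\eta$, every member of $\mathcal P$ that fits the labels has error at most*
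$$\frac{(2/d)^\alpha\ln(2b+1)+\ln(1/\eta)}{m}.$$

PROOF. By Theorem 1, $|\mathcal P|\le(2b+1)^{(2/d)^\alpha}$. A partition with error greater than $\rho$ fits the labels with probability at most $e^{-\rho m}$. Apply the union bound. □

Thus evenness on all of $F$ replaces the factor $d^{-2}$ of margin theory by $d^{-\alpha}$.

The exponent in Theorem 1 must be at least 1, even for uniformity in the strict sense. If $C_1$ is the set of vectors of odd weight in $\{0,1\}^n$, its singletons form a uniform collection with $d=2^{1-n}$. The sum $\sum_q(-1)^{|q|}\chi_{C_1}(q)$ has absolute value $1/d$, and each box contributes at most 1 to it in absolute value. For even models we will now show that the exponent exceeds 1.

Let $F=\{0,1\}^n$ with $n$ large, and put $N=2^n$. Write $h=\sum_S\hat h(S)\psi_S$, where $\psi_S(q)=\prod_{i\in S}(-1)^{q_i}$. In each coordinate use
$$1=\tfrac13\chi_{\{0\}}+\tfrac13\chi_{\{1\}}+\tfrac23\chi_{\{0,1\}},\qquad(-1)^t=\chi_{\{0\}}-\chi_{\{1\}}.$$
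The two coefficient vectors are orthogonal, with squared lengths $2/3$ and 2. Multiplying out expands $h$ over the $3^n$ boxes. By the Cauchy–Schwarz inequality, the weight is at most
$$\Bigl(2^n\sum_S3^{|S|}\hat h(S)^2\Bigr)^{1/2}.\tag{2}$$

Let $Q$ be the polytope of all $h$ with $\|h\|\le1$ and with $\hat h(S)=0$ for $|S|>3n/5$. The number $N'$ of such sets $S$ is at most $2^{0.971n}$. By (2), each $h\in Q$ has an expansion of weight at most $2^{n/2}3^{3n/10}\le2^{0.9755n}$.

A vertex of $Q$ takes values $\pm1$ at all but at most $N'$ points. Round it to a nearest $\pm1$-valued function $\varphi$. Since single points are boxes, rounding adds at most $N'$ to the weight. So $(1+\varphi)/2$ has an expansion of weight at most $2^{0.976n}$. If $\varphi$ is nonconstant, Lemma 1(c) gives its partition an even model with gap $2^{-0.976n}$.

We next count these $\varphi$. Sort the functions $\sigma\in\{\pm1\}^F$ by their coefficients $\hat\sigma(S)$ for $|S|>3n/5$. There are at most $(N+1)^{N'}=2^{o(N)}$ groups, while a Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points. Hence at least half of all $\sigma$ have a $\sigma'$ in the same group at distance more than $N/4$.

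For such a $\sigma$, the function $h=(\sigma-\sigma')/2$ lies in $Q$, and $\sum_q\sigma(q)h(q)>N/4$. Some vertex of $Q$ does at least as well, and its rounding satisfies
$$\sum_q\sigma(q)\varphi(q)\ge N/4-N'\ge N/5.$$
By Hoeffding's inequality, a fixed $\varphi$ does this for at most a fraction $e^{-N/50}$ of the $\sigma$. So there are at least $\frac12e^{N/50}$ different $\varphi$.

A *weighted vote* of $L$ boxes is a rule which thresholds a real linear combination of their indicators. Half-spaces in $\mathbb R^L$ have VC dimension $L+1$. By Sauer's lemma there are at most $3^{nL}(N+1)^{L+1}$ such rules.

Given a small $d$, take the largest $n$ with $2^{-0.976n}\ge d$. If $L\le d^{-1.02}$, then $L\le2^{0.996(n+1)}$, so there are only $e^{o(N)}$ votes. This proves the following.

THEOREM 2. *For all sufficiently small $d$, there is a two-class partition of some $\{0,1\}^n$ which has an even model with gap $d$, but which is not computed by any weighted vote of at most $d^{-1.02}$ boxes. In particular, $\ell(\chi_{C_1})>d^{-1.02}$.*

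**4. Departures from uniformity.** Lemma 3 already tolerates errors of size $\exp(-O(1/d))$. We now improve this to the correct order.

Each difference doubles the error. That is affordable if the difference also removes weight of order $\sqrt W$. The difficult case is a long run of differences, each removing very little. We will bound the length of such a run by imitating its many differences with one operator of low degree.

We need V. A. Markov's inequality (see [5]), in the following weakened form. For a polynomial $\pi$ of degree at most $D$ on an interval of length $s$,
$$\max|\pi^{(l)}|\le\frac{(2D^2/s)^l}{l!}\max|\pi|.\tag{3}$$

NOTATION. Given two values $a_i,b_i$ of coordinate $i$, put $\Delta_i=R_{i,a_i}-R_{i,b_i}$ and $\Delta_T=\prod_{i\in T}\Delta_i$. For a function $K$ of one variable, put $\nabla K(k)=K(k+1)-K(k)$.

LEMMA 4. *Let $W\ge1/2$ and $\theta=\sqrt W$. Let $f$ be integer-valued, let $g$ have weight at most $W$, and let $\|f-g\|\le\varepsilon\le\frac14e^{-90\theta}$. Suppose that for $i=1,\dots,s$:*

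(i) *the terms of $g$ with $b_i\in B_i$ have weight at most $\theta$;*

(ii) *the terms of $g$ with $a_i\notin B_i$ have weight at most $1/4$;*

(iii) *$R_{i,b_i}\Delta_1\cdots\Delta_{i-1}f\ne0$.*

*Then $s\le1600W$.*

PROOF. If not, we may take $s=\lfloor1600W\rfloor+1$, so that $800<s\le1602W$. Say that a box *straddles* $j$ if its $j$th side contains both $a_j$ and $b_j$. Such a box is annihilated by $\Delta_j$.

We first show that few of the differences in (iii) matter. Fix $i$ and start with $T=\varnothing$. Whenever some $j<i$ outside $T$ has $R_{j,b_j}R_{i,b_i}\Delta_Tf\ne0$, add $j$ to $T$.

While $|T|\le2\theta$, this nonzero integer-valued function is within $2^{|T|}\varepsilon\le1/4$ of the corresponding function of $g$. So among the terms surviving $R_{i,b_i}\Delta_T$, those with $b_j\in B_j$ have weight at least $3/4$. By (ii), weight at least $1/2$ straddles $j$, and this weight is lost when $j$ is added. By (i), the process ends with a set $T_i$ of size at most $2\theta$.

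Put $J_i=\{1,\dots,i-1\}\setminus T_i$ and $f_i=R_{i,b_i}\Delta_{T_i}f$. Then
$$R_{j,b_j}f_i=0\qquad(j\in J_i).\tag{4}$$

Next we choose a kernel. Let $r=\lfloor\sqrt s/8\rfloor\ge\sqrt s/16$, and for $0\le k\le s$ define
$$K(k)=\Bigl(\frac{\sin r\phi}{r\sin\phi}\Bigr)^4,\qquad\text{where }\sin^2\phi=k/s .$$
This is a polynomial in $k$ of degree $2(r-1)\le\sqrt s/4$. It satisfies $K(0)=1$ and $0\le K(k)\le\min\{1,(256/k)^2\}$.

Let $k+l\le s$. By (3), $|\nabla^lK(k)|\le8^{-l}/l!$. For $k\ge1$ we also have directly $|\nabla^lK(k)|\le2^l(256/k)^2$. Multiplying the $\frac14$ power of the first bound by the $\frac34$ power of the second gives
$$|\nabla^lK(k)|\le\kappa(k):=\min\{1,(256/k)^{3/2}\},\qquad\sum_{k\ge0}\kappa(k)<800,\tag{5}$$
where $\kappa(0)=1$.

For $A\subseteq J_i$, let $E_A$ be the restriction setting $q_j=b_j$ on $A$ and $q_j=a_j$ on $J_i\setminus A$. Put
$$\Lambda_i=\sum_{A\subseteq J_i}\nabla^{|A|}K(0)\,E_A .$$
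The absolute values of the coefficients sum to at most $\sum_ls^l/(l!)^2\le e^{2\sqrt s}$.

By (4), $E_Af_i=0$ for $A\ne\varnothing$. Hence $\Lambda_if_i=E_\varnothing f_i=\Delta_{J_i}f_i$, and this is the nonzero function in (iii). Choose a point $y_i$ at which it does not vanish, and define the linear functional
$$\lambda_i(h)=(\Lambda_iR_{i,b_i}\Delta_{T_i}h)(y_i).$$
Then $|\lambda_i(f)|\ge1$, and $|\lambda_i(f-g)|\le e^{2\sqrt s}2^{2\theta}\varepsilon\le1/4$. So $|\lambda_i(g)|\ge3/4$.

Finally we evaluate $\lambda_i$ on a box $B$. Let $k$ be the number of $j\in J_i$ which $B$ straddles. Let $l$ be the number of $j\in J_i$ with $b_j\in B_j$ and $a_j\notin B_j$. A set $A$ can contribute only if it consists of these $l$ indices together with some of the $k$ straddled ones, and either all such sets contribute or none does. So $\lambda_i(\chi_B)$ is either zero or
$$\pm\sum_m\binom km\nabla^{l+m}K(0)=\pm\nabla^lK(k).$$
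In particular $|\lambda_i(\chi_B)|\le1$, and it is zero unless $b_i\in B_i$. By (ii),
$$\sum_{B\text{ straddles }i}|c_B|\,|\lambda_i(\chi_B)|\ge\tfrac12 .\tag{6}$$

If $\lambda_i(\chi_B)\ne0$, then $B$ straddles no member of $T_i$. In that case $k$ counts all the indices less than $i$ which $B$ straddles. As $i$ runs over the indices straddled by a fixed $B$, these counts are distinct. Summing (6) over $i$ and using (5), we get $s/2\le800W$, a contradiction. □

LEMMA 5. *If $f$ is integer-valued, $g$ has weight at most $W$, and $\|f-g\|\le\varepsilon=\frac12e^{-100\sqrt W}$, then $\ell(f)\le\Gamma W^\beta$, where $\Gamma=40000$.*

PROOF. We may assume $f\ne0$, so that $W\ge1/2$. Put $\theta=\sqrt W$. We use induction on $n$. For $n=0$ we have $|f|\le2W$, which suffices.

Call a function *small* if it is integer-valued and lies within $3\varepsilon$ of an expansion of weight at most $2\theta$. Since $3\varepsilon\le\frac12 2^{-8\theta}$, Lemma 3 shows that a small function has length at most $(4\theta)^\alpha\le11W^{\alpha/2}$.

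Call coordinate $i$ *concentrated* if there is an interval $I_i$ such that the terms with $B_i\ne I_i$ have weight at most $\theta$.

*Case 1: some coordinate is not concentrated.* Take it to be the last, and choose $u$ with $w_u$ largest. Let $v\ne u$. A term is counted in both $w_u$ and $w_v$ only if its last side is the interval between $u$ and $v$, and such terms have weight at most $W-\theta$. Thus $w_u+w_v\le2W-\theta$. It follows that $w_v\le W-\theta/2$, and so $\sqrt{w_v}\le\theta-1/4$.

The error in $\partial_vf$ is at most $2\varepsilon\le\frac12e^{-100\sqrt{w_v}}$, so the induction hypothesis applies. By (1) and Lemma 2,
$$\ell(f)\le\Gamma\sum_{v\ne u}w_v^\beta\le\Gamma W^{\beta-\alpha}\sum_{v\ne u}w_v^\alpha\le\Gamma W^\beta .$$

*Case 2: all coordinates are concentrated, and for some $i$ and some $t\in I_i$ the terms with $t\notin B_i$ have weight at least $1/4$.* The function $f-\chi_{I_i}(q_i)R_{i,t}f$ is small, because the terms with $B_i=I_i$ cancel in the corresponding expression for $g$. Also $R_{i,t}g$ has weight at most $W-1/4$. By induction,
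$$\ell(f)\le\Gamma(W-\tfrac14)^\beta+11W^{\alpha/2}\le\Gamma W^\beta-\tfrac14\Gamma W^{\alpha/2}+11W^{\alpha/2}\le\Gamma W^\beta .$$

*Case 3: all coordinates are concentrated, and for every $i$ and every $t\in I_i$ the terms with $t\notin B_i$ have weight less than $1/4$.* For $t,t'\in I_i$, the integer-valued function $R_{i,t}f-R_{i,t'}f$ has norm less than $\frac12+2\varepsilon\le1$. So $f$ does not vary with $q_i$ within $I_i$.

Fix $a_i\in I_i$ for each $i$, and put $h_0=f$. We remove the coordinates in order, as follows.

If $R_{i,t}h_{i-1}=0$ for every $t\notin I_i$, put $h_i=R_{i,a_i}h_{i-1}$. Then $h_{i-1}=\chi_{I_i}(q_i)h_i$.

Otherwise *select* $i$. Choose $b_i\notin I_i$ with $R_{i,b_i}h_{i-1}\ne0$, and put
$$h_i=\Delta_ih_{i-1},\qquad \rho_i=h_{i-1}-\chi_{I_i}(q_i)h_i .$$
The function $f-\chi_{I_i}(q_i)\Delta_if$ is small, again because the terms with $B_i=I_i$ cancel. We obtain $\rho_i$ from it by restrictions and differences in earlier coordinates. Hence $\ell(\rho_i)\le11W^{\alpha/2}$.

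The selected coordinates, renumbered in order, satisfy the hypotheses of Lemma 4. In particular, (iii) holds because $R_{i,b_i}h_{i-1}$ is a restriction of the function appearing there. So at most $1600W$ coordinates are selected.

Unwinding the construction gives
$$f=\sum_{i\text{ selected}}\rho_i\prod_{j<i}\chi_{I_j}(q_j)+h_n\prod_{j\le n}\chi_{I_j}(q_j),$$
where $h_n$ is an integer. Evaluating at $(a_1,\dots,a_n)$ shows that $|h_n|\le2W+\sum\ell(\rho_i)$. Therefore
$$\ell(f)\le2W+2\cdot1600W\cdot11W^{\alpha/2}\le\Gamma W^\beta .\qquad\square$$

Taking $W=2/d$ and using Lemma 1(b), we obtain the stability theorem.

THEOREM 3. *Let $C_1,C_2$ partition $F$. If there is an $\varepsilon$-even model with gap $d$, where $\varepsilon\le\exp(-150/\sqrt d)$, then $\ell(\chi_{C_j})\le\Gamma(2/d)^\beta$ for $j=1,2$.*

The square root is not an artifact of the proof, as the first example of Section 2 shows.

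THEOREM 4. *There is an absolute constant $c>0$ with the following property. For all sufficiently small $d$ and all $n\ge2$, the class $C_1=\{|q|\le1\}$ in $\{0,1\}^n$ and its complement have an $\exp(-c/\sqrt d)$-even model with gap $d$. Yet $C_1$ is not a Boolean combination of fewer than $\log_3(n/2)$ boxes.*

PROOF. The second assertion was proved in Section 2. For the first, let $D$ be the largest integer with $1+4D^2\le1/d$. Consider the functional $\pi\mapsto\pi(0)+\pi'(0)$ on polynomials of degree at most $D$. By (3), its norm with respect to the supremum on $[0,1/2]$ is at most $1/d$. By the Hahn–Banach theorem, it is represented by a signed measure $\mu$ on $[0,1/2]$ of total variation at most $1/d$. Put
$$g(q)=\int u^{|q|}\,\mu(du).$$

Now $u^{|q|}$ is the probability that $q$ lies in a random box, namely the one which independently requires each coordinate to vanish with probability $1-u$. So $g$ is an expansion of weight at most $1/d$.

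It equals 1 for $|q|\le1$ and 0 for $2\le|q|\le D$. Elsewhere $|g|\le2^{-D}/d$, which is at most $\exp(-c/\sqrt d)$ for small $d$. Apply Lemma 1(c). □

**5. A geometric interpretation of uniformity.** Apply the differences of Section 3 in every coordinate. This identifies integer-valued functions on $F$ with integer tables of size $(k_1+1)\times\dots\times(k_n+1)$ whose line sums all vanish. These tables form the tensor product $A_{k_1}\otimes\dots\otimes A_{k_n}$ of root lattices. A box becomes a tensor product of roots, that is, a $2\times\dots\times2$ pattern of alternating signs.

Let $\Pi$ be the convex hull of these patterns and their negatives. An even model with gap $d$ places the class at a lattice point of $(2/d)\Pi$. Lemma 3 says that every lattice point of $W\Pi$ is a sum of at most $W^\alpha$ signed patterns, regardless of the order and size of the tables. Theorem 2 shows that $O(W)$ patterns do not always suffice. The true exponent remains to be found.

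This picture also explains the contrast with boosting. A margin condition asks only that the average of the weak models lie on the correct side of a threshold at each point. Uniformity asks that the same average, once rescaled, be a lattice point, and a lattice point of small norm has a short formula.
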